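\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[parfill]{parskip}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Poi}{Poi}

\title{How Much Off-Policy Data Does It Take to Close the On-Off Gap?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Off-policy policy gradient methods replace the on-policy objective with the excursion objective, and the two agree when excursions outlast the mixing time. Available experience is often much shorter. We determine how much of it is needed to recover the on-policy objective. Suppose that there are $S$ states and that it takes $k\ge2$ excursions to span the mixing time. Then $\Theta(S^{1-1/k})$ excursions are necessary and sufficient if their starting distribution is known, and $\Theta(S/\log S)$ if it is not. In both cases almost all states may remain unseen. Behind this result is the minimax rate of tabular off-policy evaluation from independent transitions, which we determine up to universal constants, jointly in the sample size, horizon, coverage and number of states. The main tool is a bias correction that can be composed over any number of steps without loss.
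\end{abstract}

\section{Introduction}
Policy gradient methods are often run on experience gathered by another policy, because collecting new trajectories after every update is expensive. The usual objective in this setting is the excursion objective \citep{degris2012}, which scores a policy by the return it obtains when started from the states in the data. \citet{mambelli2024} call its difference from the on-policy objective the \emph{on-off gap}. They show that, for finite irreducible aperiodic chains, the gap vanishes as the discount factor tends to one. An excursion then lasts long enough to forget where it began.

Data often does not last that long. A replay buffer is sampled one transition at a time, and an online experiment exposes users to a new policy for a limited period. To look further ahead, a learner must join fragments of experience at states where one ends and another begins. The standard method fits a transition model, and its guarantees require at least as many samples as there are states.

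The main contribution of this work is to find how many samples are really needed. If $k$ fragments must be joined to span the mixing time, the answer depends on the number of states $S$ as follows.
\begin{center}
\begin{tabular}{lcc}
\hline
 & $k=1$ & $k\ge2$\\
\hline
data distribution known & $\Theta(1)$ & $\Theta(S^{1-1/k})$\\
data distribution unknown & $\Theta(1)$ & $\Theta(S/\log S)$\\
\hline
\end{tabular}
\end{center}
The first column is the regime of \citet{mambelli2024}. The second shows that the gap can also be closed outside it, with fewer samples than states. We obtain the table from a sharp minimax rate for finite-horizon off-policy evaluation. The same estimators recover the discounted on-policy objective and its gradient.

\section{Background}
We consider a Markov decision process (MDP) with finitely many states, possibly random rewards in $[0,1]$, and initial distribution $\mu$. A target policy $\pi$ induces a transition matrix $P_\pi$, which acts on row vectors. The symbols $\lesssim$ and $\asymp$ hide universal constants, and $\|\cdot\|$ is the Euclidean norm.

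\subsection{Discounted and Average Reward}
For a starting distribution $\nu$ and a discount factor $\gamma\in[0,1)$, the normalized objective is
\[
J_\nu(\pi)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\E_{\nu,\pi}[r_t].
\]
Taking $\nu=\mu$ gives the on-policy objective. Taking for $\nu$ the distribution $d_b$ of the states in the data gives the excursion objective. If $P_\pi$ is irreducible and aperiodic, both tend as $\gamma\to1$ to the average reward $\bar J(\pi)$.

We say that the chain \emph{mixes to accuracy $\delta$ in $T$ steps} if every row of $P_\pi^T$ is within total variation distance $\delta$ of the stationary distribution. \citet{mambelli2024} work with a deterministic time at which the chain is exactly stationary. Such a time need not exist, as a two-state chain with a nonzero second eigenvalue shows. Our upper bounds therefore allow $\delta>0$. Our lower bounds hold even for $\delta=0$.

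\subsection{Policy Gradient Methods}
For a differentiable policy $\pi_\theta$, the likelihood ratio formula gives
\begin{equation}\label{eq:pg}
\nabla_\theta J_\nu=(1-\gamma)\sum_{t\ge0}\gamma^t\,\E_{\nu,\pi}\Big[r_t\sum_{i\le t}\nabla_\theta\log\pi_\theta(a_i|s_i)\Big].
\end{equation}
Thus the objectives and their gradients are all expectations of known functions of an on-policy trajectory.

\section{Problem Formulation and Related Works}
We use two data models. In both, $d_b$ is an arbitrary distribution subject to a coverage condition, and the dynamics and rewards are unknown. The \emph{error} of an estimator is its root mean squared error.

\paragraph{Independent transitions.} The MDP has horizon $k$, time-dependent dynamics, and at most $S$ state-action pairs per step. The return of every trajectory is at most one. The learner knows $\mu$ and $\pi$ and must estimate the expected return. For each step it receives $n$ independent transitions $(s,a,r,s')$, with $(s,a)$ drawn from that step's data distribution $d_b$. \emph{Coverage $C$} means that at each step the state-action distribution of $\pi$ is at most $Cd_b$.

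\paragraph{Short excursions.} The MDP is stationary, has at most $S$ states, and $P_\pi$ is irreducible and aperiodic. The learner must estimate $\bar J(\pi)$. It receives $n$ independent excursions $(s_0,a_0,r_0,\dots,r_{H-1},s_H)$ that start from $d_b$ and follow $\pi$. \emph{Coverage $C$} means that $d_bP_\pi^t\le Cd_b$ for all $t$.

Most sharp results on tabular off-policy evaluation concern large samples. The plug-in estimator is asymptotically efficient \citep{yin2020}, as are suitable gradient estimators \citep{kallus2020}. These guarantees do not cover datasets that miss most states. Importance sampling avoids any dependence on $S$, also under mixing \citep{hu2023}, but it needs long trajectories and a known behavioral policy. \citet{duan2022} treat short trajectories for temporal difference methods with function approximation.

The closest results concern a single step. For bandits, \citet{ma2022} separate known from unknown behavioral policies and introduce an estimator based on Chebyshev polynomials. For treatment effects with $S$ covariate values, \citet{zeng2024} show that standard estimators have a bias of order $S/n$, and prove a lower bound of order $S/(n\log n)$. Both belong to the line of work on estimating the unseen \citep{valiant2011,jiao2015,wu2019}. We claim no novelty for a logarithmic saving in one step, and our lower bound for unknown $d_b$ is the moment matching method of \citet{wu2019}. The exponent $1-1/k$ is the familiar threshold for $k$-fold collisions, and hiding a bit as a parity of $k$ pieces is a standard device \citep{verbin2011}.

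What is new here is the treatment of many steps. One-step corrections use signed weights that are exponential in the degree of a polynomial. Multiplying $k$ of them forces the degree down from $\log S$ to $(\log S)/k$, so the saving disappears once $k$ reaches $\log S$. We avoid this loss. To our knowledge, matching bounds below $S$ samples were not known for either model beyond one step.

\section{Rollouts and Budgets}
Both data models are instances of the following problem.

\begin{definition}[Layered problem]\label{def:layered}
There are $k$ disjoint layers, each containing at most $S$ \emph{cells}, with $S\ge2$. Cell $x$ has an unknown response distribution $P_x$. For $i=1,\dots,k$, a \emph{rollout} picks a cell $x_i$ of layer $i$ by a known randomized rule based on its past, and receives a response $y_i\sim P_{x_i}$. The goal is to estimate $J=\E f$, where $f$ is a known vector-valued function of the rollout with $\|f\|\le1$.

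Each layer has a distribution $d_b$ on its cells. The data consists of $n$ independent pairs $(x,y)$ per layer, with $x\sim d_b$ and $y\sim P_x$. The probability $p_x$ that a rollout visits $x$ satisfies $p_x\le Cd_b(x)$.
\end{definition}

We keep a $\Poi(n/2)$ number of samples from each layer. The numbers $N_x$ of responses stored at the cells are then independent Poisson variables with means $\lambda_x=nd_b(x)/2$. Setting $\kappa=2C/n$, coverage gives
\begin{equation}\label{eq:cover}
p_x\le\kappa\lambda_x,\qquad \E\big[1/\lambda_{x_i}\big]\le\kappa S\quad(i=1,\dots,k).
\end{equation}
A \emph{replay} is a rollout in which each visit is answered by a uniformly chosen stored response. A replay that reaches an empty cell stops and contributes zero. Averaging $f$ over replays gives the plug-in estimator, whose bias comes from the empty cells. We correct it by reweighting the replays that survive.

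\subsection{Known Data Distribution}
A cell is nonempty with probability $1-e^{-\lambda_x}$, so we can divide by this number. To control the variance, we discard rollouts that visit too many rare cells. Define
\[
\ell_k(S)=k\,(S^{1/k}-1),
\]
which decreases from $S-1$ at $k=1$ to $\log S$ as $k\to\infty$. The estimator is
\begin{equation}\label{eq:known}
Z=\E_{\rm replay}\bigg[f\cdot\one\Big\{\sum_{i=1}^k\frac1{\lambda_{x_i}}\le\frac{\ell_k(S)}2\Big\}\prod_{i=1}^k\frac1{1-e^{-\lambda_{x_i}}}\bigg].
\end{equation}
The whole rollout shares one budget, and a cell consumes $1/\lambda_x$ of it.

\subsection{Unknown Data Distribution}
Without $\lambda_x$ we know neither the weight of a cell nor its cost. The next lemma supplies both.

\begin{lemma}\label{lem:toll}
There are explicit functions $\psi_0,\psi_1,\dots$ on the nonnegative integers with the following properties, where $\varrho=3/4$.
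\begin{enumerate}
\item[(i)] $\psi_j(0)=0$ for every $j$.
\item[(ii)] For every $\lambda>0$ and $N\sim\Poi(\lambda)$, the numbers $u_j(\lambda)=\E\psi_j(N)$ are nonnegative, sum to one, and satisfy $\sum_jj\,u_j(\lambda)\lesssim1/\lambda$.
\item[(iii)] $\psi_0(m)=1-\varrho^m$, and $\sum_{j\ge1}e^{-76j}|\psi_j(m)|\le\varrho^m$ for every $m$.
\end{enumerate}
\end{lemma}

By (ii), we may imagine that each cell charges a random toll with distribution $(u_j(\lambda_x))_{j\ge0}$ and mean $O(1/\lambda_x)$. We cannot sample the tolls. We can, however, estimate without bias the probability that they fit into a budget $L$:
\begin{equation}\label{eq:unknown}
\Xi(m_1,\dots,m_k)=\sum_{j_1+\dots+j_k\le L}\ \prod_{i=1}^k\psi_{j_i}(m_i),
\qquad
Z=\E_{\rm replay}\big[f\cdot\Xi(N_{x_1},\dots,N_{x_k})\big].
\end{equation}
By (i), no response is ever needed from an empty cell. Because the $u_j$ are nonnegative, the bias is bounded by Markov's inequality. By (iii), $|\Xi|\le e^{76L}$ for every $k$. We take $L=\lfloor(\log S)/200\rfloor$.

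\begin{theorem}\label{th:upper}
Every layered problem has an estimator, which does not depend on $C$, with error
\[
\lesssim\ \sqrt{\frac Cn}+\frac{CkS}{n\,\ell},
\qquad\text{where}\quad
\ell=\begin{cases}\ell_k(S)&\text{if $d_b$ is known,}\\ \log S&\text{if $d_b$ is unknown.}\end{cases}
\]
\end{theorem}

All proofs are in Appendix~\ref{app}. The bias is controlled by the budget. The variance is controlled by the chance that two replays use the same data, which is small because of \eqref{eq:cover}.

\section{When Can the On-Policy Objective Be Recovered?}
We first show that Theorem~\ref{th:upper} cannot be improved in any of its parameters. Below, $S_0$ is a universal constant.

\begin{theorem}\label{th:minimax}
Let $S\ge S_0$, $1\le k\le S$, $C\ge125$ and $n\ge1$. The minimax error of off-policy evaluation from independent transitions is
\begin{align*}
&\asymp\ \min\bigg\{1,\ \sqrt{\frac Cn}+\frac{CS}{n\,(S^{1/k}-1)}\bigg\}&&\text{if $d_b$ is known,}\\
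&\asymp\ \min\bigg\{1,\ \sqrt{\frac Cn}+\frac{CkS}{n\log S}\bigg\}&&\text{if $d_b$ is unknown.}
\end{align*}
\end{theorem}

At a fixed horizon, knowing the data distribution saves a power of $S$. Once $k\ge\log S$, it saves only a constant factor. The factor $\log S$ is available at every horizon, whether or not $d_b$ is known.

We now return to the on-off gap.

\begin{theorem}\label{th:excursion}
Fix integers $T,H\ge1$, coverage $C\ge125$ and accuracy $0<\epsilon\le1/(1000T)$, and let $k=\lceil(T+1)/H\rceil$. Consider chains with at most $S$ states that mix to accuracy $\epsilon/2$ in $T$ steps. Let $n^*$ be the least number of excursions of length $H$ from which $\bar J(\pi)$ can be estimated with error at most $\epsilon$ on all of them. As $S\to\infty$,
\[
n^*=\begin{cases}
\Theta(1)&\text{if }k=1,\\
\Theta(S^{1-1/k})&\text{if $k\ge2$ and $d_b$ is known,}\\
\Theta(S/\log S)&\text{if $k\ge2$ and $d_b$ is unknown,}
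\end{cases}
\]
with constants depending on $T,H,C,\epsilon$. The lower bounds hold for chains that are exactly stationary after $T$ steps.
\end{theorem}

Outlasting the mixing time is thus exactly the condition under which the cost of alignment is independent of the state space. If excursions are one step too short, the cost jumps to $\sqrt S$ for known $d_b$ and to $S/\log S$ for unknown $d_b$.

Finally, the gap can be closed at any fixed discount factor, without mixing and for gradients as well as values.

\begin{corollary}\label{cor:disc}
Consider a stationary MDP with at most $S$ state-action pairs, and $n$ independent transitions drawn from an unknown $d_b$. Let $\nu$ be either a known $\mu$ or the state marginal of $d_b$. Suppose that the state-action distribution of $\pi_\theta$ started from $\nu$ is at most $Cd_b$ at every time. Then $J_\nu$ can be estimated with error
\[
\lesssim\ \sqrt{\frac{C}{(1-\gamma)n}}+\frac{CS}{(1-\gamma)^2\,n\log S}.
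\]
If $\|\nabla_\theta\log\pi_\theta\|\le G$, the same bound multiplied by $G/(1-\gamma)$ holds for $\nabla_\theta J_\nu$. For $S\ge S_0$ and $C\ge125$, the bound for $J_\mu$, capped at one, is optimal up to a factor depending only on $\gamma$.
\end{corollary}

\paragraph{Summary} Short off-policy fragments determine the on-policy objective before most states have been seen. Relative to a sample size proportional to the number of states, the saving is a factor $\ell_k(S)$ when the data distribution is known and $\log S$ when it is not. No estimator saves more.

\section{Discussion}
\citet{mambelli2024} suggest that the discount factor trades alignment against the speed of learning. Theorem~\ref{th:excursion} gives a statistical form of this trade-off. Solving $n=S^{1-1/k}$ for $k$ shows that, in the worst case, $n$ excursions with a known starting distribution reach about $H\log S/\log(S/n)$ steps ahead. The on-policy objective can be recovered when this exceeds the mixing time.

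Our results have three limits. First, Theorem~\ref{th:minimax} is sharp in all parameters, but Theorem~\ref{th:excursion} is sharp only in $S$, and we do not know the best dependence on $\gamma$ in Corollary~\ref{cor:disc}. Both stationary results split the data across time steps, which may be wasteful. Second, the lower bounds concern independent fragments and unstructured state spaces. Long trajectories or function approximation can avoid them. Third, the constants in Lemma~\ref{lem:toll} are far too large for \eqref{eq:unknown} to be practical as stated, and we report no experiments.

\section{Conclusions}
We determined how much off-policy data is needed to recover the on-policy objective when excursions are shorter than the mixing time. The answer is sublinear in the number of states. It is governed by the number of fragments that must be joined and by whether the data distribution is known. The same analysis gives the minimax rate of tabular off-policy evaluation from independent transitions.

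\appendix
\section{Appendix: Proofs}\label{app}
For a random vector we write $\Var Z=\E\|Z-\E Z\|^2$. For $N\sim\Poi(\lambda)$ we use the bound
\begin{equation}\label{eq:inv}
\E\Big[\frac1N;\,N\ge1\Big]\le\E\Big[\frac2{N+1};\,N\ge1\Big]=\frac{2\Pr(N\ge2)}\lambda\le\frac{2(1-e^{-\lambda})^2}\lambda .
\end{equation}
The last step holds because a Poisson process has two arrivals by time one only if its first two waiting times are both at most one.

\subsection{Proof of Lemma~\ref{lem:toll}}
Define
\[
\Phi(x)=1-\frac1{c_0}\int_0^x\Big(\frac{\sin\sqrt z}{\sqrt z}\Big)^6dz,
\qquad
c_0=\int_0^\infty\Big(\frac{\sin\sqrt z}{\sqrt z}\Big)^6dz\ \ge\int_0^6\Big(1-\frac z6\Big)^6dz=\frac67 .
\]
On $[0,\infty)$ this function decreases from one to zero. It is $O(x^{-2})$, hence integrable. It is also entire, say $\Phi(x)=\sum_i\alpha_ix^i$. Replacing $\sin$ by $\sinh$ bounds the coefficients, so for $x\ge0$,
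\[
\sum_i|\alpha_i|x^i\le1+xe^{6\sqrt x}/c_0\le2e^{7\sqrt x}.
\]
Let $F_0(\lambda)=e^{-\lambda/4}$ and $F_j(\lambda)=e^{-\lambda/2}\Phi(j\lambda)$ for $j\ge1$. For each $\lambda>0$ the sequence $F_j(\lambda)$ decreases to zero. With $(m)_i$ the falling factorial, put
\[
\hat F_0(m)=\varrho^m,\qquad \hat F_j(m)=2^{-m}\sum_{i=0}^m\alpha_i(2j)^i(m)_i\quad(j\ge1).
\]
Since $\E[2^{-N}(N)_i]=(\lambda/2)^ie^{-\lambda/2}$ and the series converge absolutely, $\E\hat F_j(N)=F_j(\lambda)$ for all $j$. We set
\[
\psi_0=1-\hat F_0,\qquad\psi_j=\hat F_{j-1}-\hat F_j\quad(j\ge1).
\]
Property (i) holds because $\hat F_j(0)=1$ for all $j$. The numbers $u_0=1-F_0$ and $u_j=F_{j-1}-F_j$ are nonnegative and sum to one. Their mean is
\[
\sum_{j\ge0}F_j(\lambda)\le e^{-\lambda/4}+\frac1\lambda\int_0^\infty\Phi\ \lesssim\ \frac1\lambda,
\]
which proves (ii). For (iii), the inequalities $7\sqrt{2jm}\le m/3+74j$ and $e^{1/3}/2\le\varrho$ give, for $j\ge1$,
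\[
|\hat F_j(m)|\le2^{-m}\cdot2e^{7\sqrt{2jm}}\le2e^{74j}\varrho^m .
\]
Hence $|\psi_j(m)|\le4e^{74j}\varrho^m$ for $j\ge1$. Since $4\sum_{j\ge1}e^{-2j}<1$, property (iii) follows. \qed

\subsection{A Variance Bound}
We work with Poisson counts and ignore cells with $\lambda_x=0$, which are never visited. Let $Y_{x,1},\dots,Y_{x,N_x}$ be the responses stored at $x$. Fix weights $w_x\in[1,(1-e^{-\lambda_x})^{-1}]$. We mark each response with the count of its cell, and define measures on pairs $(m,y)$ by
\[
\hat Q_x=\frac{w_x}{N_x}\sum_{l=1}^{N_x}\delta_{(N_x,Y_{x,l})},
\qquad
Q_x(m,dy)=\E\hat Q_x(m,dy)=w_x\Pr(N_x=m)\,P_x(dy)\quad(m\ge1).
\]
Here $\hat Q_x=0$ if $N_x=0$, and $Q_x$ has mass at most one. The rule for choosing cells ignores the marks.

Let $\Psi$ be a bounded function of a marked rollout. Let $Z$ be its integral when responses are drawn from the measures $\hat Q_x$. A rollout uses $k$ independent cells, so $\E Z$ is the same integral with $Q_x$ in place of $\hat Q_x$.

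A \emph{history} in layer $i$ is a sequence $h=(x_1,m_1,y_1,\dots,x_{i-1},m_{i-1},y_{i-1},x_i)$. Let $\hat q_i$ and $q_i$ be the measures on such histories induced by $\hat Q$ and $Q$. Let $V_h(m,y)$ be the integral of $\Psi$ over the later layers under $Q$, given $h$ and the marked response $(m,y)$ at $x_i$. Finally, put
\[
v(h)=\Var\big(\hat Q_{x_i}V_h\big).
\]

\begin{lemma}\label{lem:var}
Suppose that every history $h$ in every layer $i$ with $v(h)>0$ satisfies $\lambda_{x_i}v(h)\le\bar v$ and $\prod_{1<l<i}w_{x_l}\le\bar W$. Then
\[
\Var Z\le\kappa\sum_{i=1}^k\int\lambda_{x_i}v\,dq_i+3k(k-1)\kappa^2S\,\bar v\,\bar W .
\]
\end{lemma}

\begin{proof}
Replace $Q$ by $\hat Q$ one layer at a time, starting from the first. This gives $Z-\E Z=\sum_xD_x$, where for $x$ in layer $i$,
\[
D_x=\int_{\{x_i=x\}}(\hat Q_x-Q_x)V_h\ \hat q_i(dh).
\]
Given the earlier layers, the $D_x$ of one layer are independent and centered. All the $D_x$ are therefore orthogonal. Let $\hat p_x=\hat q_i\{x_i=x\}$. By the Cauchy--Schwarz inequality,
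\[
\E\|D_x\|^2\le\E\Big[\hat p_x\int_{\{x_i=x\}}v\,d\hat q_i\Big]=\int_{\{x_i=x\}}\bar p(h)\,v(h)\,q_i(dh),
\]
where $\bar p(h)=\E[\hat p_{x_i}\mid N_{x_j}=m_j,\ Y_{x_j,1}=y_j\text{ for all }j<i]$. The equality uses the exchangeability of the responses within each cell.

The cells remain independent under this conditioning. Hence $\bar p(h)$ is the mass reaching $x_i$ when every cell uses its conditional mean response measure. At a cell $x$ outside $h$, this measure is at most $P_x$. At $x_j$ it equals
\[
w_{x_j}\Big[\frac1{m_j}\delta_{y_j}+\Big(1-\frac1{m_j}\Big)P_{x_j}\Big].
\]
This measure has mass $w_{x_j}$, and its excess over $P_{x_j}$ has mass at most $e_j=w_{x_j}/m_j+w_{x_j}-1$. Split the mass reaching $x_i$ according to the first layer, if any, in which an excess is used. We obtain
\[
\bar p(h)\le p_{x_i}+\sum_{j<i}p_{x_j}e_j\prod_{j<l<i}w_{x_l}.
\]
By \eqref{eq:cover} and the hypotheses,
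\[
\bar p(h)\,v(h)\le\kappa\lambda_{x_i}v(h)+\frac{\kappa\bar v\bar W}{\lambda_{x_i}}\sum_{j<i}\lambda_{x_j}e_j .
\]
We integrate the marks first. By \eqref{eq:inv} and $\lambda_x(w_x-1)\le\lambda_x/(e^{\lambda_x}-1)\le1$, the integral of $\lambda_{x_j}e_j$ over $m_j$ is at most $3$. Every other mark has mass at most one. The cells and responses follow the law of a true rollout, under which $\E[1/\lambda_{x_i}]\le\kappa S$. Summing over $j<i\le k$ proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{th:upper}}
We output zero if one of the $k$ Poisson sample sizes exceeds $n$. Otherwise we output the projection of $Z$ onto the unit ball. Since $C\ge1$ and $\ell\le S$, the claim is trivial for $n<k$. For $n\ge k$, the exceptional event has probability $ke^{-\Omega(n)}\lesssim1/n$. It therefore suffices to prove, in the Poisson model and with $A=\kappa kS$, that
\[
\|\E Z-J\|\lesssim A/\ell,\qquad\Var Z\lesssim\kappa+(A/\ell)^2 .
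\]

\paragraph{Known $d_b$.} Take $w_x=(1-e^{-\lambda_x})^{-1}$ and $\Psi=f\cdot\one\{\sum_i1/\lambda_{x_i}\le\ell/2\}$. This gives \eqref{eq:known}. Each $Q_x$ is a probability measure with response marginal $P_x$. By \eqref{eq:cover} and Markov's inequality, the bias is at most $2A/\ell$.

Here $V_h$ does not depend on the mark and has norm at most one. Let $\sigma^2(h)$ be its variance under $P_{x_i}$, and write $\lambda=\lambda_{x_i}$ and $w=w_{x_i}$. Conditioning on the count and using \eqref{eq:inv},
\[
\lambda v(h)\le\lambda(w-1)+\lambda w^2\sigma^2(h)\,\E[1/N;N\ge1]\le\frac\lambda{e^\lambda-1}+2\sigma^2(h)\le3 .
\]
The $\sigma^2(h)$ are the conditional variances of the increments of a martingale that ends at $\Psi$. Their expected sum is thus at most one. Using also $\lambda^2/(e^\lambda-1)\le1$ and \eqref{eq:cover}, the first term in Lemma~\ref{lem:var} is at most $\kappa(2+\min\{k,A\})$. This finishes the case $k=1$. For $k\ge2$ we have $\ell\le2\sqrt S$, so $\kappa A=A^2/(kS)\le2(A/\ell)^2$.

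The second term in Lemma~\ref{lem:var} is at most $9A^2\bar W/S$, so it remains to show $\bar W\lesssim S/\ell^2$. If $v(h)>0$, then $h$ has not exceeded the budget. The product defining $\bar W$ has at most $k-2$ factors, and $w_x\le1+1/\lambda_x$. By the inequality of arithmetic and geometric means, it is at most
\[
\Big(1+\frac\ell{2(k-2)}\Big)^{k-2}\le e^2\Big(1+\frac\ell{2k}\Big)^{k-2}=:\bar W,
\]
where the left side is read as one for $k=2$. Now $S=(1+\ell/k)^k$. With $z=\min\{k,\ell\}$,
\[
\frac{\bar W\ell^2}S=e^2\Big(\frac\ell{1+\ell/(2k)}\Big)^2\Big(1-\frac\ell{2(k+\ell)}\Big)^k\le4e^2z^2e^{-z/4}\lesssim1 .
\]

\paragraph{Unknown $d_b$.} Take $w_x=1$ and $\Psi=f\cdot\Xi(m_1,\dots,m_k)$. This gives \eqref{eq:unknown}. By Lemma~\ref{lem:toll}(i), $\Psi$ vanishes when any mark is zero. We may therefore view $Q$ as a true rollout with independent Poisson marks. By Lemma~\ref{lem:toll}(ii),
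\[
\E Z=\E\big[f\cdot\one\{\tau_1+\dots+\tau_k\le L\}\big],
\]
where, given the rollout, the tolls $\tau_i$ are independent and $\Pr(\tau_i=j)=u_j(\lambda_{x_i})$. By \eqref{eq:cover}, $\E\sum_i\tau_i\lesssim A$. The bias is thus $\lesssim A/(L+1)\lesssim A/\log S$.

Let $\Gamma=e^{76L}$, so that $\Gamma^2\le S^{0.76}$. Allow the mark $m=\infty$, with $\psi_0(\infty)=1$ and $\psi_j(\infty)=0$ for $j\ge1$. Lemma~\ref{lem:toll}(iii) gives
\[
\sum_{j\ge0}e^{-76j}|\psi_j(m)|\le1,\qquad\sum_{j\ge0}e^{-76j}|\psi_j(m)-\psi_j(\infty)|\le2\varrho^m .
\]
Moreover $\one\{\sum_ij_i\le L\}\le\Gamma\prod_ie^{-76j_i}$. It follows that $|\Xi|\le\Gamma$, and that replacing one mark $m$ by $\infty$ changes $\Xi$ by at most $2\Gamma\varrho^m$. As $\Xi(\infty,\dots,\infty)=1$, we get $\Xi^2\le1+4\Gamma^2\sum_i\varrho^{m_i}$. Hence
\begin{equation}\label{eq:second}
\E\|\Psi\|^2\le1+4\Gamma^2\sum_xp_xe^{-\lambda_x/4}\lesssim1+\Gamma^2A .
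\end{equation}

Fix a history $h$, and let $\lambda=\lambda_{x_i}$, $N\sim\Poi(\lambda)$ and $Y\sim P_{x_i}$ be independent. Put $\sigma^2(h)=\Var V_h(N,Y)$ and $\sigma_\infty^2=\Var V_h(\infty,Y)$. We have $\|V_h(m,y)-V_h(\infty,y)\|\le2\Gamma\varrho^m$ for all $m\ge0$, and $\E\varrho^{2N}\le e^{-\lambda/4}$. Comparing $\hat Q_{x_i}V_h$ with the constant $\E V_h(\infty,Y)$ gives the first of the two bounds
\[
v(h)\le2\sigma_\infty^2\,\E[1/N;N\ge1]+8\Gamma^2e^{-\lambda/4},
\qquad
\sigma_\infty^2\le2\sigma^2(h)+8\Gamma^2e^{-\lambda/4},
\]
and comparing $V_h(\infty,Y)$ with $V_h(N,Y)$ gives the second. Since $\E[1/N;N\ge1]\le\min\{1,2/\lambda\}$,
\[
\lambda v(h)\le8\sigma^2(h)+24\Gamma^2\lambda e^{-\lambda/4}\lesssim\Gamma^2 .
\]
As before, the expected sum of the $\sigma^2(h)$ is at most $\E\|\Psi\|^2$. Also $\sum_xp_x\lambda_xe^{-\lambda_x/4}\lesssim A$ by \eqref{eq:cover}. Lemma~\ref{lem:var} with $\bar W=1$, together with \eqref{eq:second}, now yields
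\[
\Var Z\lesssim\kappa(1+\Gamma^2A)+\frac{\Gamma^2A^2}S\lesssim\kappa+A^2S^{-0.24}\lesssim\kappa+\Big(\frac A{\log S}\Big)^2 .
\]
This completes the proof. \qed

\subsection{Tools for the Lower Bounds}
All hard instances have one action per state.

\paragraph{Testing.} Suppose that two priors on instances induce laws of the data at total variation distance at most $1/4$. Suppose also that each prior, with probability at least $0.85$, gives an admissible instance whose value lies at least $\Delta$ on its own side of a fixed threshold. Then the minimax error is at least $\Delta/4$. Indeed, thresholding an estimator with smaller error would give a test whose two error probabilities sum to at most $2(0.15+1/16)<3/4$.

\paragraph{Parity paths.} A \emph{parity path} of length $j$ has states $(l,e)$ with $1\le l\le j$ and $e=\pm1$, and hidden signs $\zeta_1,\dots,\zeta_j$. For $l<j$, state $(l,e)$ pays nothing and leads to $(l+1,e\zeta_l)$. State $(j,e)$ pays $\one\{e\zeta_j=1\}$. We draw the signs uniformly subject to a prescribed product. Any proper subset of them is then uniform, whatever the product.

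\paragraph{Moment matching.} The following is a version of the construction of \citet{wu2019}.

\begin{lemma}\label{lem:moment}
For every $M\ge2$ there are $\lambda_0\asymp1/\log M$ and a random pair $(\lambda,\beta)\in[\lambda_0,\infty)\times\{\pm1\}$ with $\E\lambda\le12\lambda_0$, $\E\beta\ge1/12$, and the following property. Draw $M$ independent copies. For each, reveal $N\sim\Poi(\lambda)$, and reveal $\beta$ only if $N\ge1$. Negating all the signs changes the law of what is revealed by at most $1/100$ in total variation.
\end{lemma}

\begin{proof}
Let $D=\lceil\log_2(100M)\rceil$, $\lambda_0=1/(32eD)$ and $\Lambda=8D^2\lambda_0=D/(4e)$. No polynomial $R$ of degree less than $D$ is within $1/12$ of $1/x$ on $[1,8D^2]$. Otherwise Markov's inequality for polynomials would give $|R'|\le\frac{2D^2}{8D^2-1}\cdot\frac{13}{12}<\frac13$ there, whereas $R(1)-R(2)\ge\frac13$.

By the Hahn--Banach and Riesz theorems, there is a signed measure $\xi$ on $[\lambda_0,\Lambda]$, with $|\xi|$ of mass one, that annihilates polynomials of degree less than $D$ and has $\int(\lambda_0/\lambda)\,d\xi\ge1/12$. Put $d\chi=(\lambda_0/\lambda)\,d\xi$, and let $c\in[1/12,1]$ be the mass of $|\chi|$. Draw $\lambda$ from $|\chi|/c$, and let $\beta$ be the sign of $\chi$ at $\lambda$. Then $\E\lambda=\lambda_0/c\le12\lambda_0$ and $\E\beta\ge1/12$.

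Negating $\beta$ does not affect the outcome $N=0$. Since $\int\lambda^t\,d\chi=0$ for $1\le t\le D$, expanding the exponential bounds the distance for one copy by
\[
\frac1c\sum_{m\ge1}\Big|\int\frac{e^{-\lambda}\lambda^m}{m!}\,d\chi\Big|\le\sum_{t>D}\frac{(2\Lambda)^t}{t!}\le\sum_{t>D}\Big(\frac{2e\Lambda}t\Big)^t\le2^{-D}.
\]
Summing over the $M$ copies proves the lemma.
\end{proof}

For large $M$, the inequalities of Markov and Chebyshev show that, with probability at least $0.85$,
\begin{equation}\label{eq:good}
\sum_{i=1}^M\lambda_i\le120M\lambda_0\qquad\text{and}\qquad\sum_{i=1}^M\beta_i\ge M/24 .
\end{equation}
We will specify $d_b$ through unnormalized intensities. A Poisson sample with these intensities, listed in random order, is an independent sample from $d_b$. Its first $n$ entries therefore simulate the actual data whenever it has at least $n$ entries.

\subsection{Proof of Theorem~\ref{th:minimax}}
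For the upper bounds, apply Theorem~\ref{th:upper}. The cells are state-action pairs, the responses are pairs $(r,s')$, and $f$ is the return.

For the lower bounds, every layer contains a \emph{hub} and a \emph{sink}, which pay nothing. A trajectory moves along the hubs, enters at most one of the gadgets described below, and then moves along the sinks. If there are $M$ gadgets and $pM\le1$, we can choose $\mu$ and the hub transitions so that each gadget is entered with probability exactly $p$. These choices are the same under both priors.

\paragraph{The term $\sqrt{C/n}$.} Start in a state of data probability $1/C$ whose reward is Bernoulli with mean $1/2\pm\delta$, for $\delta\le1/4$. Give all other data probability to the sinks. The two laws of the data have Kullback--Leibler divergence $\lesssim n\delta^2/C$. By Pinsker's inequality, the testing bound applies with $\delta\asymp\min\{1,\sqrt{C/n}\}$.

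\paragraph{Known $d_b$.} Let $j=\min\{k,\lceil\log S\rceil\}$ and $B=\lfloor k/j\rfloor$. Then $B\le e^j$, because either $B=1$ or $B\le k\le S\le e^j$. Take $B$ disjoint blocks of $j$ consecutive layers. In each block place $\lfloor(S-2)/2\rfloor$ parity paths of length $j$, entered at $(1,+1)$. There are $M\asymp kS/j$ paths in all. Give each path state data probability $\lambda/n$, and set
\[
\lambda=\min\Big\{\frac{S^{-1/j}}{8e},\frac n{2S}\Big\},\qquad p=\min\Big\{\frac{C\lambda}n,\frac1M\Big\}.
\]
The hub and the sink share the remaining probability equally, so each has at least $1/4$. Coverage holds.

Under one prior all sign products are $+1$, and under the other they are all $-1$. The values are $pM$ and $0$. The sampled states are independent of the signs. Given them, the data has the same law under both priors unless some path is sampled in all its $j$ layers. This has probability at most $M(2\lambda)^j\le B(4e)^{-j}\le1/4$. The minimax error is therefore
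\[
\gtrsim pM\gtrsim\min\Big\{1,\frac{CkS}{n\,jS^{1/j}}\Big\}.
\]
It remains to check that $jS^{1/j}\lesssim\ell_k(S)$. If $j=k$, then $S^{1/k}\ge e^{1/2}$, so $S^{1/k}\le3(S^{1/k}-1)$. Otherwise $jS^{1/j}\le2e\log S\le2e\,\ell_k(S)$.

\paragraph{Unknown $d_b$.} Now each gadget is a single state, with $S-2$ gadgets per layer. Apply Lemma~\ref{lem:moment} with $M=k(S-2)$. Since $k\le S$, we have $\lambda_0\asymp1/\log S$. The minimax error does not increase with $n$, so it suffices to treat $n\ge CM\lambda_0$.

Gadget $i$ has intensity $\lambda_i$. Its reward is $(1+\beta_i)/2$ under one prior and $(1-\beta_i)/2$ under the other. Each hub and sink has intensity $4n$. Let $p=C\lambda_0/(9n)$, so that $pM\le1$. On the event \eqref{eq:good}, each layer has total intensity at most $9n$, so coverage holds. On the same event, the two values lie on opposite sides of $pM/2$ with margin $pM/48$.

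The laws of the Poisson data are within $1/100$ by Lemma~\ref{lem:moment}. Some layer has fewer than $n$ entries with probability $ke^{-\Omega(n)}$. This is below $1/100$ for $S\ge S_0$, because $n\gtrsim kS/\log S$. The testing bound gives an error $\gtrsim pM\asymp CkS/(n\log S)$. \qed

\subsection{Proof of Theorem~\ref{th:excursion}}
\paragraph{Upper bounds.} The expected reward at time $T$, starting from $d_b$, is within $\epsilon/2$ of $\bar J(\pi)$. For $k=1$ every excursion contains this reward, and a sample mean suffices.

For $k\ge2$, split the excursions into $k$ equal groups. The first layer has a single cell, whose response is a whole excursion. In each later layer the cells are the states, and a response is an excursion from that state. The rollout continues from the last state of the previous response, and $f$ is the reward at time $T\le kH-1$. The visit probabilities in layer $i\ge2$ are $d_bP_\pi^{(i-1)H}\le Cd_b$. Theorem~\ref{th:upper} gives
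\[
n^*\lesssim\frac{kC}{\epsilon^2}+\frac{k^2CS}{\epsilon\,\ell}.
\]

\paragraph{The hard chains.} Let $k\ge2$, so that $H\le T$. The chain has an idle state and $M$ paths with $T$ levels each. From any state, with probability $\eta=1/(2T)$, it \emph{launches}: it jumps to the first level of a uniformly chosen path. Otherwise it advances one level, except that the last level and the idle state lead to the idle state. Only the last level pays a reward.

After $T$ steps the state is determined by the launches made during those steps. The chain is therefore exactly stationary at time $T$. Both versions below are irreducible, and the idle state makes them aperiodic. The last level has stationary probability $\eta(1-\eta)^{T-1}\ge1/(4T)$.

In both versions $d_b$ is constant on each path. At any time, the mass at a path state $s$ has either advanced from one initial state of the same path or arrived through a launch. Hence
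\begin{equation}\label{eq:mass}
(d_bP_\pi^t)(s)\le\max\{d_b(s),\,\eta/M\}.
\end{equation}

\paragraph{Known $d_b$.} Use $M=\lfloor(S-1)/(2T)\rfloor$ parity paths, each with one more sign $\zeta_0$. A launch enters at $(1,\zeta_0)$ with probability $3/4$ and at $(1,-\zeta_0)$ otherwise. Put half of $d_b$ on the idle state and spread the rest uniformly. By \eqref{eq:mass}, coverage holds with constant $2$. The products $\zeta_0\zeta_1\cdots\zeta_T$ are all $+1$ under one prior and all $-1$ under the other. The average rewards differ by at least $1/(8T)$.

The paths and levels visited by the excursions are independent of the signs. With probability at least $1-nH^2/M$, no excursion launches into a path that it has already visited. Each excursion then involves at most $H$ signs of any one path. An excursion meets a given path with probability at most $(H+1)/M$. So the probability that some path is met by $k$ excursions is at most
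\[
M\big(n(H+1)/M\big)^k .
\]
Outside these two events, at most $(k-1)H\le T$ of the $T+1$ signs of each path are involved. The data then has the same conditional law under both priors. The two events have total probability at most $1/4$ when $n\le c_HM^{1-1/k}$, for a suitable $c_H>0$. The error is then at least $1/(64T)>\epsilon$.

\paragraph{Unknown $d_b$.} Use $M=\lfloor(S-1)/T\rfloor$ paths with one state per level. Apply Lemma~\ref{lem:moment}, and let $n=\lceil M\lambda_0\rceil=\Theta(S/\log S)$. Path $i$ has intensity $\lambda_i$, spread evenly over its states, and final reward $(1\pm\beta_i)/2$ according to the prior. The idle state has intensity $4n$.

On the event \eqref{eq:good}, the total intensity is at most $124n$. For large $M$, the idle state then has data probability at least $1/31$, and each path state has at least $1/(248MT)$. By \eqref{eq:mass}, coverage holds with constant $124$. The average rewards lie on opposite sides of $\eta(1-\eta)^{T-1}/2$ with margin at least $1/(192T)$.

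Since $H\le T$, an excursion cannot contain both a launch and the reward at the end of that launch. So $\beta_i$ can be observed only if some excursion starts on path $i$. The Poisson data can therefore be generated from what Lemma~\ref{lem:moment} reveals. It has at least $n$ entries with probability tending to one. The error is thus at least $1/(768T)>\epsilon$. \qed

\subsection{Proof of Corollary~\ref{cor:disc}}
For each $t$, split the transitions into $t+2$ equal groups. The first layer has a single cell, and its response supplies the starting state when $\nu$ is the state marginal of $d_b$. The other layers are the time steps $0,\dots,t$. Theorem~\ref{th:upper} estimates $\E_{\nu,\pi}[r_t]$ with error
\[
\lesssim\sqrt{\frac{C(t+2)}n}+\frac{C(t+2)^2S}{n\log S}.
\]
If $n<t+2$, the estimate zero satisfies the same bound. Summing with weights $(1-\gamma)\gamma^t$ and applying Minkowski's inequality proves the first claim.

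For the gradient, apply the same argument to the $t$-th term of \eqref{eq:pg} divided by $(t+1)G$, which has norm at most one.

For optimality, take the instances of Theorem~\ref{th:minimax} with $k=1$, send every state to the sink, and make the sink absorbing. The sink has data probability at least $4/9$, so coverage holds at all times. The objective $J_\mu$ is $1-\gamma$ times the one-step value, and the lower bound follows. \qed

\end{document}
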